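# How Far Can an Uninformed Search Algorithm Be Dominated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic agents that search for a goal in an unknown, deterministic, strongly connected state space with $n$ states and no duplicate actions. The complexity of an algorithm in a domain is its number of steps under the worst tie-breaking among unexplored actions. Koenig and Simmons showed that $Q_{map}$-learning dominates Q-learning and can be faster by a factor of order $n$. We ask how close a single algorithm can come to the best algorithm for each domain. The answer is a factor of $\Theta(n)$. Every algorithm loses a factor of at least $n-o(n)$ in some domain, and a greedy search with a travel budget for each state never loses more than $8n$. Q-learning, $Q_{map}$-learning, and greedy search without budgets lose $\Theta(n^2)$ in the worst case. We also show that every undirected domain has an algorithm of complexity $O(n\log^4 n)$, although the agent is not told how to undo its actions. As a consequence, every algorithm loses $\Omega(n/\log^4 n)$ even in some undirected domain.

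## Introduction

An agent is placed in a deterministic state space and has to act until it reaches a goal state. It is **uninformed**: it learns where an action leads only by executing it. [Koenig and Simmons, 1993b] compared algorithms for this task in two ways. Over all domains of size $n$, no algorithm improves on the order $n^3$ attained by zero-initialized Q-learning. Domain by domain, however, Q-learning is dominated by $Q_{map}$-learning, which learns a map, is never slower, and saves a factor of order $n$ in one family of domains.

We ask how far this second kind of improvement can be taken. Each domain has a smallest possible complexity, attained by an algorithm that suits it. The **gap** of an algorithm is the largest factor by which it exceeds this complexity in a domain of size $n$. Thus the gap bounds what any competitor can gain, even one designed for a single domain. For deterministic algorithms and worst-case tie-breaking, we prove the following.

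| Algorithm | Gap |
|---|---|
| Q-learning, $Q_{map}$-learning, greedy search | $\Theta(n^2)$ |
| budgeted search (introduced here) | at most $8n$ |
| every algorithm | at least $n-O(n^{3/4})$ |
| every algorithm, in undirected domains only | $\Omega(n/\log^4 n)$ |

If the agent could jump between visited states for free, it would obtain a gap of $n$ by exploring at each of them in turn. Here it has to travel, and a return to a state can be long or not yet known. Budgeted search charges this travel to the state that caused it. The charges then certify that every other algorithm is slow as well.

The undirected bound rests on a result of independent interest. Suppose that the agent knows $n$ and is told after each step whether it moved closer to a goal. Then $O(n\log^4 n)$ steps suffice in every undirected domain, although there can be $\Theta(n^2)$ actions and the agent does not know which one takes it back. This feedback is that of the external critic of [Whitehead, 1991], who obtained linear search times for a restricted class of state spaces.

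The best earlier guarantee on the gap that we know of is the $O(n^2)$ implicit in the analysis of Q-learning [Koenig and Simmons, 1993a; 1996]. Competitive analyses of directed graph exploration use a different benchmark. [Deng and Papadimitriou, 1999] and [Albers and Henzinger, 2000] traverse all edges and compare with the shortest tour. [Foerster and Wattenhofer, 2016] let the agent see where edges lead. They obtain a linear ratio for visiting all vertices and a quadratic ratio, relative to a shortest path, for finding one.

Our benchmark is an agent whose map does not label the actions. Such maps were studied by [Panaite and Pelc, 2000] for agents that can backtrack. The comparison is a form of universal optimality [Haeupler et al., 2021]. Related ratios are known for shortest-path algorithms that query a graph without traveling [Bertram et al., 2026], and optimistic algorithms are known not to be instance-optimal in episodic reinforcement learning [Wagenmaker et al., 2022].

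## Notation and Assumptions

A **domain** $D$ consists of a set $S$ of $n$ states, a non-empty set $G$ of goal states, a start state $s_{start}\notin G$, and a set $A(s)$ of actions for each state $s$. Action $a\in A(s)$ leads to $succ(s,a)$. The distance from $s$ to the closest goal state is $d(s)$.

As in [Koenig and Simmons, 1993b], all domains are strongly connected and have no duplicate actions, which means that different actions of a state have different successors. The total number $e$ of actions is therefore at most $n^2$. A domain is **undirected** if, whenever an action leads from $s$ to $s'$, some action leads from $s'$ to $s$.

The agent observes the name of its state, the available actions, and whether it has reached a goal. An action is **explored** once it has been executed. In each step, the agent either executes an explored action of its choice or **explores**. A **tie-breaking rule** is an ordering of each set $A(s)$, and exploring executes the first unexplored action in this ordering.

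An **algorithm** makes the agent's choices deterministically from its observations. Ties among explored actions or known paths are resolved by the algorithm, and our results hold however this is done. We count steps and do not count deliberation time.

Let $W(X,D)$ be the largest number of steps, possibly infinite, that algorithm $X$ takes in $D$ under any tie-breaking rule. Define

$$W^*(D)=\min_X W(X,D),\qquad \mathrm{gap}_X(n)=\sup_{D\text{ of size }n}\frac{W(X,D)}{W^*(D)}.$$

An algorithm that attains $W^*(D)$ may be designed for $D$, but it cannot choose among the unexplored actions of a state. It can be made to terminate in all other domains by switching to Q-learning after $W^*(D)$ steps.

We repeatedly use the fact that **paths can be forced**. Let $P$ be a path from $s_{start}$ that repeats no state and contains no goal. If the tie-breaking rule puts each action of $P$ first at its state, then every algorithm begins by following $P$, because it must explore on its first visit to a state. In particular,

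$$d(s)\le W^*(D)\quad\text{for every state } s \text{ that an agent can visit.}\tag{1}$$

## Q-Learning

We first determine the gaps of the three algorithms considered in [Koenig and Simmons, 1993b].

**Q-learning** [Watkins, 1989] keeps values $q(s,a)$, initially zero, which we write with positive sign. Let $u(s)=\min_a q(s,a)$. In state $s$, the algorithm executes an action $a$ of smallest value and sets $q(s,a):=1+u(succ(s,a))$. A discount factor $0<\gamma<1$ would replace each value $j$ by $1+\gamma+\dots+\gamma^{j-1}$ and change no decision.

**$Q_{map}$-learning** explores the same actions in the same order as Q-learning, but connects them by shortest paths of explored actions. **Greedy search** repeatedly takes a shortest path of explored actions to a closest state with an unexplored action, and explores there.

For the upper bound we adapt the potential argument of [Koenig and Simmons, 1993a]. By induction, the values never decrease and satisfy

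$$q(s,a)\le 1+u(succ(s,a)),\qquad u(s)\le d(s).\tag{2}$$

Consider

$$\Phi=\sum_{s,a}q(s,a)+\sum_s u(s)-u(\text{current state}).$$

A step from $s$ to $s'$ increases the first sum by $1+u(s')-u(s)$, evaluated before the step. Any increase of $u(s')$ in the last term is offset by the second sum. Hence every step increases $\Phi$ by at least one.

Only explored actions have non-zero values, so (1) and (2) give $\Phi\le 2e(W^*(D)+1)$. Q-learning therefore takes at most $4n^2W^*(D)$ steps, and so does $Q_{map}$-learning. Greedy search takes at most $eW^*(D)$ steps by (1), since every path to a goal contains an unexplored action.

For the lower bound, take $n\ge12$ and the domain in Figure 1, with $k=\lfloor (n-6)/2\rfloor$ and $k'=\lceil (n-6)/2\rceil$.

| State | Successors |
|---|---|
| $f$ (start) | $h,\ p_1$ |
| $h$ | $x_1,\dots,x_k$ |
| each $x_i$ | $y_1,\dots,y_{k'}$ |
| each $y_j$ | $f$ |
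| $p_1$ | $p_2$ |
| $p_2$ | $p_3$ |
| $p_3$ | $y_1,\ y_2,\ y_3,\ g$ |
| $g$ (goal) | $f$ |

*Figure 1: A domain of complexity at most 23 in which the three algorithms can need about $n^2$ steps*

An algorithm can find the action from $f$ to $p_1$ after at most one round trip of four steps through $h$. It then keeps returning to $p_3$ and exploring there. This takes at most three round trips of five steps and a final four steps. Thus $W^*(D)\le23$.

Now put the action to $g$ last at $p_3$, so that the agent has to pass through $p_1,p_2,p_3$ four times. Consider any time at which some $x_i$ still has an unexplored action.

For Q-learning, $u(x_i)=0$, so the action from $f$ to $h$ has value at most 2 by (2). After one pass we have $u(p_2)\ge1$, and after two passes $u(p_1)\ge2$. After three passes, the action from $f$ to $p_1$ has value at least 3. The fourth pass therefore cannot begin at such a time.

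For greedy search, $p_1$ and $p_2$ have no unexplored actions after the first pass. Every route back to $p_3$ goes through $f$. From $f$, a state with an unexplored action is at most two explored actions away, whereas $p_3$ is three away. So the second pass cannot begin at such a time.

Both algorithms, and hence also $Q_{map}$-learning, execute all $kk'$ actions of the states $x_i$. Each of these lies on its own round trip of four steps from $f$. They take at least $4kk'\ge(n-6)^2-1$ steps, which proves the first theorem.

**Theorem 1** *Q-learning, $Q_{map}$-learning, and greedy search each have gap $\Theta(n^2)$.*

## Domination of Uninformed Search Algorithms

Two algorithms can be compared under each tie-breaking rule separately, or by their complexities $W(X,D)$. $Q_{map}$-learning dominates Q-learning in both senses. We use the second because the first allows no further improvement.

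To see this, suppose that $Y$ takes at most a constant times as many steps as Q-learning in every domain under every rule. Suppose also that their sequences of explored actions differ in some run. At the first difference, Q-learning explores $a$ and $Y$ explores $a'\neq a$. Add a new goal state with actions to all old states. Redirect $a$ to this goal, and redirect $a'$ into a new path of $M$ states that ends at it. Neither run changes before the difference. Q-learning now stops after a number of steps independent of $M$, while $Y$ needs more than $M$, a contradiction for large $M$. Hence $Y$ explores in the same order as Q-learning and cannot be faster than $Q_{map}$-learning.

The complexities $W(X,D)$ behave differently, because an algorithm can be **restarted** wherever the agent happens to be. Let the agent be in a non-goal state $v$, and let $P$ be a path of explored actions from $s_{start}$ to $v$ that repeats no state. Give a fresh copy of $X$ the observations along $P$, without moving, and then obey its decisions. Whenever the copy explores, execute an action that is new to the copy. If the agent has already explored such an action, it uses one of those, and otherwise it explores.

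Since $P$ can be forced, the history of the copy is the beginning of a run of $X$ in $D$ under some tie-breaking rule. The agent therefore reaches a goal within $W(X,D)$ further steps.

Given two algorithms, we can now use a doubling schedule in the manner of [Levin, 1973]. For $i=0,1,2,\dots$, restart each of them and run it for $2^i$ steps. If the smaller of their complexities is $W$, the agent stops in a round $i$ with $2^i<2W$. It has then taken fewer than $2^{i+2}<8W$ steps.

**Theorem 2** *For any algorithms $X$ and $Y$, there is an algorithm $Z$ such that $W(Z,D)\le 8\min\{W(X,D),W(Y,D)\}$ in every domain $D$.*

Next we show that every algorithm $X$ can be improved somewhere. The start state is the root of a tree with $k$ children and $k$ leaves below each child, with actions directed away from the root. There are also $r$ relay states, each with one action to the root. Every leaf has one action to each relay and one **special** action to the root. For a leaf $\ell$, obtain $D_\ell$ by redirecting its special action to a new goal state, which has one action to the root. The size of $D_\ell$ is $n=k^2+k+r+2$.

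An algorithm designed for $D_\ell$ explores at the root until it finds the parent of $\ell$. It then explores at this parent until it finds $\ell$, and finally explores at $\ell$. Every trip from the root returns to the root or reaches the goal within four steps. At most $2(k-1)$ trips miss $\ell$, and at most $r+1$ pass through it. Thus

$$W^*(D_\ell)\le4(2k+r).$$

Run $X$ in the state space without the goal, with each special action last at its leaf. If the special action of some leaf $\ell$ is never executed, then $W(X,D_\ell)=\infty$. Otherwise, let $\ell$ be the last leaf to have its special action explored. The run in $D_\ell$ is identical up to that moment. By then, all $k^2r$ actions from leaves to relays have been executed, each on a separate trip of four steps. Hence

$$\frac{W(X,D_\ell)}{W^*(D_\ell)}\ge\frac{k^2r}{r+2k}\ge k^2\left(1-\frac{2k}{r}\right).$$

For large $n$, choose $k=\lfloor(n-n^{3/4})^{1/2}\rfloor$ and $r=n-k^2-k-2=\Theta(n^{3/4})$. The right-hand side is then $n-O(n^{3/4})$.

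Give the domains obtained for different $n$ different state names. A single algorithm $Y$ can then recognize the start state and use the corresponding strategy. Combining $X$ and $Y$ by Theorem 2 gives the second part of the following result.

**Theorem 3** *Every algorithm $X$ has gap at least $n-O(n^{3/4})$. Moreover, there is an algorithm $Z$ with $W(Z,D)\le8W(X,D)$ in every domain such that, for every large $n$, some domain of size $n$ has $W(X,D)\ge(1/8-o(1))\,n\,W(Z,D)$.*

Up to a constant factor, then, every algorithm can be dominated with a saving of order $n$, just as Q-learning is by $Q_{map}$-learning.

## Budgeted Search

We now give an algorithm against which no larger saving is possible. **Budgeted search** keeps a budget $b$ and a charge $c(s)$ for every state. A state is **open** if it has an unexplored action and $c(s)<b$. In particular, unvisited states are open. Let $\delta(s)$ be the length of a shortest path of explored actions from $s$ to an open state, or $\infty$ if there is none. The algorithm is shown in Figure 2. It does not need to know $n$.

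```
Initially, b = 1 and all charges are 0.
1. While δ(current state) ≥ b: double b and set all charges to 0.
2. Take a shortest path of explored actions to a closest open state x.
3. Explore at x. Let v be the resulting state. If v is a goal, stop.
4. Compute δ(v). Then set c(x) := c(x) + 1 + δ(v).
5. Go to 1.
```

*Figure 2: Budgeted search*

A **phase** is a period during which $b$ is constant. The map is kept from one phase to the next. Within a phase, a state that is not open stays that way, and so none of its remaining actions is explored.

We first bound the length of a phase. Every path in line 2 has length at most $b-1$. Assign each exploration, together with the next such path if it belongs to the same phase, to the state $x$ at which the exploration took place.

Suppose that the agent explores at $x$ again later in the phase. Then line 4 left $x$ open and did not change the set of open states. The next path thus has length exactly $\delta(v)$, and the assigned steps equal the amount charged. All explorations at $x$ before the last one therefore account for at most $b-1$ steps together. The last one accounts for at most $b$. Including its first path, the phase takes at most

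$$(b-1)+(n-1)(2b-1)<2nb\tag{3}$$

steps.

The main point is that *if a phase with budget $b$ ends without reaching a goal, then $W^*(D)>b$.*

Let $H$ be the set of explored actions at the end of this phase, and let $v$ be the current state, so that $\delta(v)\ge b$. Choose a path $P$ in $H$ from $s_{start}$ to $v$ that repeats no state. Define a tie-breaking rule that puts the actions of $P$ first, the other actions of $H$ next, and all remaining actions last.

Run an arbitrary algorithm $Y$ under this rule. No action in $H$ leads to a goal, so $Y$ either runs forever or eventually executes an action outside $H$. In the second case, let $\omega$ be its walk before the first such action, and let $x$ be the last state of $\omega$. The walk begins with $P$ and uses only actions in $H$. It suffices to show that its length is at least $b$.

*Case 1: $x$ is open at the end of the phase.* The part of $\omega$ after $P$ leads from $v$ to $x$ in $H$. Its length is at least $\delta(v)\ge b$.

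*Case 2: $x$ is not open at the end of the phase.* Since $x$ has an action outside $H$, we have $c(x)\ge b$. By the tie-breaking rule, $\omega$ contains every action of $x$ that lies in $H$. Cut $\omega$ at its visits to $x$. Because $\omega$ ends at $x$, each of these actions begins a separate round trip from $x$ to $x$.

Consider an action $a$ of $x$ that budgeted search explored during the phase. Let $t$ be the moment at which line 4 computed the charge for $a$, and let $\delta_t$ denote $\delta$ at that moment. State $x$ was open at time $t$: its charge was still below $b$, and it has an action that is unexplored even at the end of the phase.

Follow the round trip that begins with $a$, from $succ(x,a)$ to the first state that was open at time $t$. Such a state exists because the trip ends at $x$. Every action on this segment lies in $H$ and belongs to a state that was not open at time $t$. No action of such a state was explored later in the phase. Hence the whole segment was already explored at time $t$, and its length is at least $\delta_t(succ(x,a))$.

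The round trip is therefore at least as long as the charge $1+\delta_t(succ(x,a))$ for $a$. Summing over these actions shows that $\omega$ has length at least $c(x)\ge b$.

In both cases $Y$ takes more than $b$ steps. Since $Y$ was arbitrary, $W^*(D)>b$.

It follows that budgeted search reaches a goal in a phase with $b<2W^*(D)$. The budgets of all phases sum to less than $4W^*(D)$, so (3) bounds the total by $8nW^*(D)$. Also, there are at most $e$ explorations, each preceded by a path of at most $n-1$ steps.

**Theorem 4** *In every domain $D$ of size $n$ and under every tie-breaking rule, budgeted search takes at most $\min\{8nW^*(D),\,en\}$ steps. Consequently, the smallest gap of any algorithm is between $n-O(n^{3/4})$ and $8n$.*

Thus budgeted search retains the optimal $O(n^3)$ bound over all domains. Combining it with $Q_{map}$-learning by Theorem 2 gives an algorithm with gap at most $64n$ whose complexity is at most eight times that of $Q_{map}$-learning in every domain.

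## Worst-Case Complexity in Undirected Domains

The domains of Theorem 3 return the agent to the root automatically. In an undirected domain, the tie-breaking rule can hide each way back behind many other actions. One might expect this to make dense undirected domains hard for all algorithms alike. We show that their complexity is in fact nearly linear in $n$.

More generally, let $\lambda\ge0$ be an integer such that

$$d(succ(s,a))\le d(s)+\lambda\quad\text{for all } s\notin G \text{ and } a\in A(s).\tag{4}$$

Undirected domains satisfy (4) with $\lambda=1$. Call an action **good** if it decreases $d$ by one, and **bad** otherwise. We describe an agent that knows $n$ and is told by a critic whether each executed action was good. An algorithm designed for $D$ can supply this information itself from the state names, so the resulting bound also applies to $W^*(D)$.

The agent explores only at states that have no explored good action. Each state therefore has at most one explored good action. The **trail** of a visited state $z$ is the path obtained by following explored good actions from $z$ as far as possible. As long as no goal has been reached, the last state of a trail has an unexplored good action, so the agent can explore there.

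Let $N(z)$ be the set of successors of all explored actions of the states on the trail of $z$. Trails and the sets $N(z)$ only grow over time. The agent can move from $z$ to any state in $N(z)$ along explored actions of which at most one is bad. We call such a move a **hop**.

To decide where to explore, the agent keeps weighted tokens on its map. Let $L=\lfloor\log_2n\rfloor+1$. A token of weight $w$ on state $z$ is **hungry** if $|N(z)|<2Lw$. Figure 3 gives the algorithm. Lines 1 and 2 require no movement.

```
1. If the current state is new, put a token of weight 1 on it.
2. While two tokens of the same weight w lie on states z and z'
   (possibly equal) for which N(z) and N(z') intersect:
   replace them by one token of weight 2w on a state in the intersection.
3. Select a hungry token that is the fewest hops away.
   Hop to its state and follow the trail of that state to its end.
4. Explore. If a goal is reached, stop. Otherwise go to 1.
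```

*Figure 3: Token search*

A token of weight 1 represents the state on which it was created. A merged token represents the states of the two tokens that it replaces. Every visited state is thus represented by exactly one token. By induction, a token of weight $2^j$ represents $2^j$ states and lies within $j$ hops of each of them. Since $2^j\le n$, we have $j\le L-1$, and there are at most $L$ different weights.

We claim that line 3 always finds a hungry token within $L^2-1$ hops. Suppose not, and let $R_i$ be the set of states within $i$ hops of the current state. Fix $i\le L^2-L$. Each state in $R_i$ is represented by a token on some state $z\in R_{i+L-1}$. This token is not hungry, and $N(z)\subseteq R_{i+L}$.

After line 2, tokens of equal weight have disjoint sets $N(z)$. The tokens of any one weight on $R_{i+L-1}$ therefore have total weight at most $|R_{i+L}|/(2L)$. Summing over the weights gives

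$$|R_i|\le\tfrac12|R_{i+L}|.$$

Applying this for $i=0,L,\dots,L^2-L$ yields $|R_{L^2}|\ge2^L>n$, a contradiction. Hence each iteration executes at most $L^2$ bad actions, including its exploration.

It remains to count the iterations. The states on a trail have different goal distances. If an action leads from a trail state $s$ to a state $y$, then (4) gives $d(y)-\lambda\le d(s)\le d(y)+1$. Since there are no duplicate actions, at most $\lambda+2$ actions of the states on one trail lead to $y$. The states on the trail of $z$ thus have at most $(\lambda+2)|N(z)|$ explored actions.

Each selection of a token on $z$ adds one such action. A token of weight $w$ is selected only while $|N(z)|<2Lw$, and so at most $2(\lambda+2)Lw$ times. All tokens ever created with a given weight represent disjoint sets of states, so their total weight is at most $n$. Summing over the weights, there are at most $2(\lambda+2)nL^2$ iterations.

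The number $\beta$ of bad steps is therefore at most $2(\lambda+2)nL^4$. Each good step decreases $d$ by one, and each bad step increases it by at most $\lambda$. So there are at most $d(s_{start})+\lambda\beta$ good steps.

To see that the resulting bound is nearly tight, we truncate the lower-bound construction of [Koenig and Simmons, 1993b]. Take states $1,\dots,n$, with start state 1 and a goal state $n$ that leads back to 1. Each state $i<n$ leads to $i+1$ and to $i-j$ for $1\le j\le\min\{\lambda,i-1\}$. If the forward actions come last, every algorithm executes all backward actions. Going back by $j$ states requires $j$ additional forward steps. Hence $W^*(D)\ge(n-1-\lambda)\lambda(\lambda+1)/2$.

**Theorem 5** *In a domain $D$ of size $n$ that satisfies (4), token search, given $n$ and the critic, takes at most*

$$n+2(\lambda+1)(\lambda+2)\,n\,(\lfloor\log_2n\rfloor+1)^4$$

*steps under every tie-breaking rule. The same expression bounds $W^*(D)$. In particular, $W^*(D)=O(n\log^4n)$ for every undirected domain. For $1\le\lambda\le n/2$, some domain that satisfies (4) has $W^*(D)=\Omega(\lambda^2n)$.*

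The complete graph with one goal state is an instructive case. No critic is needed there, since an action is good exactly when it reaches the goal. Q-learning, $Q_{map}$-learning, and greedy search explore whenever their current state allows it. A tie-breaking rule can therefore lead them along an Euler tour of the non-goal states, which takes $(n-1)(n-2)$ steps. Token search needs only $O(n\log^4n)$.

Finally, take an undirected clique of $k=\lfloor n/2\rfloor$ states and start in the clique. Attach the other $n-k$ states as leaves, at least one to each clique state, and put the actions to leaves last. As in the proof of Theorem 3, run a given algorithm without a goal. Then declare as the goal a leaf that it never visits or, failing that, the leaf that it discovers last. The algorithm either runs forever or executes all $k(k-1)$ clique actions before it stops. Theorem 5 bounds the complexity of this domain, and Theorem 4 supplies the upper bound in our last result.

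**Theorem 6** *If only undirected domains are considered, the smallest gap of any algorithm is $\Omega(n/\log^4n)$ and at most $8n$.*

## Conclusion

Under worst-case tie-breaking, no deterministic uninformed search algorithm is best in all domains, and the unavoidable loss is a factor of $\Theta(n)$. Q-learning loses $\Theta(n^2)$. Using a map to shorten its paths, or to move to the closest unexplored action, leaves this order unchanged. Budgeted search attains the optimal order by also using the map to decide when to stop exploring at a state.

We have not determined the exact constant in the optimal gap, nor which logarithmic factors are necessary in undirected domains. It also remains open whether a linear gap is possible for an algorithm that, like Q-learning, consults only information local to its current state.
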